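\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for the\\ Hybrid Quasi-Newton Projected-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that van den Berg's hybrid
quasi-Newton projected-gradient method converges. The test that permits a
quasi-Newton step on a face also ensures that the gradient along that face
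bounds the optimality gap of the whole problem. Both types of step therefore
satisfy one recurrence, and there is no need to track the faces visited.
Under the original assumptions the proof gives a global R-linear rate that is
independent of the dimension and of the feasible set.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{Eq:Problem}
\mathop{\mathrm{minimize}}_{x}\quad f(x)\quad\text{subject to}\quad x\in\cC,
\end{equation}
for a smooth, strongly convex function $f$ and a nonempty polyhedron
$\cC\subseteq\R^n$. With the Lasso problem in mind, van den Berg~\cite{vdB}
introduced a method that combines spectral projected-gradient (SPG) steps with
limited-memory BFGS (L-BFGS) steps on the current face of $\cC$. His main
theorem \cite[Theorem~3.2]{vdB} states that the iterates converge to the
minimizer $x^*$.

The proof in \cite{vdB}, the only one we know of,\footnote{Theorem numbers and
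comparisons refer to the arXiv version of \cite{vdB}. We have not examined the
proof as printed in the journal version.} has two branches. If the number of
quasi-Newton steps is finite, it invokes the convergence theorem for
SPG~\cite{BMR}. Otherwise it applies the convergence analysis of
L-BFGS~\cite{LN} to an auxiliary problem on the affine hull of each face. A
lemma with two further cases shows that quasi-Newton steps eventually cease on
every face that misses $x^*$, and the finiteness of the set of faces completes
the argument. To compare successive visits to a face, the line-search history
is reset after quasi-Newton steps.

Our proof uses none of these ingredients. It rests on one observation:
whenever a quasi-Newton step is allowed, the gradient and its component along
the face differ by a normal vector of $\cC$. That component then bounds
$f(x)-f(x^*)$, \emph{whether or not the face contains $x^*$}. As a result,
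every step reduces the optimality gap by a fixed factor relative to the
largest of the recent gaps.

The estimates that accompany this observation are known, and we derive them
where they are needed. Inequality \eqref{Eq:Gap} is a constrained
Polyak--\L{}ojasiewicz inequality; see \cite{KNS}. Combining such an
inequality with sufficient decrease is the scheme of Attouch, Bolte, and
Svaiter~\cite{ABS}, which Qian and Pan~\cite{QP} extend to nonmonotone
methods. Linear rates for nonmonotone line searches were obtained by
Dai~\cite{Dai} without constraints, and by Hager, Phan, and Zhang~\cite{HPZ}
for proximal-gradient steps. The lower bound on a Wolfe step is the one in
Zoutendijk's theorem \cite[Section~3.2]{NW}. Bounds on L-BFGS matrices go back
to \cite{LN}, and the dimension-free form used here follows Gower, Goldfarb,
and Richt\'arik \cite[Lemma~1]{GGR}. Finally, comparing stationarity on a face
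with stationarity over $\cC$ is the principle behind the switching rules of
Dost\'al~\cite{Dos} and of Hager and Zhang~\cite{HZ}. Our contribution is to
recognize the test in \cite{vdB} as a rule of this kind, and to base the proof
on that fact.

\subsection{Paper outline}

Section~\ref{Sec:Background} recalls the two types of step.
Section~\ref{Sec:Hybrid} states the algorithm and contains the entire
convergence proof. Section~\ref{Sec:Lasso} turns to Lasso, and
Section~\ref{Sec:Conclusions} concludes. The appendix, which is independent of
the convergence proof, shortens the proof of a second result of \cite{vdB}, on
projections of a line onto the one-norm ball.

\subsection{Notation and definitions}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
$g_t$ for $\nabla f(x_t)$, and $\cP$ for orthogonal projection onto $\cC$. The
normal cone at $x\in\cC$ is
\[
\cN(x)=\{\nu\mid \nu^T(z-x)\le0\ \text{for all } z\in\cC\},
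\]
and projections satisfy $v-\cP(v)\in\cN(\cP(v))$. The face that has $x$ in its
relative interior is $\cF(x)$. For each face we fix a matrix $\Phi$ whose
columns are an orthonormal basis of the subspace parallel to it. The
\emph{self-projection cone} $\cS(x)$ of \cite{vdB} consists of all $d$ such
that $\cF(\cP(x+\theta d))=\cF(x)$ for some $\theta>0$.

With $\Phi$ the basis for $\cF(x)$ we have, as noted in \cite{vdB},
\begin{equation}\label{Eq:Cone}
\Phi^T\nu=0\ \text{ for all }\nu\in\cN(x),\qquad
\cS(x)\subseteq\cN(x)+\mathrm{range}(\Phi).
\end{equation}
The first relation holds because we can move from $x$ both ways along each
column of $\Phi$. It implies that all relative interior points of a face have
the same normal cone. The second then follows by writing
$\theta d=(x+\theta d-x')+(x'-x)$ with $x'=\cP(x+\theta d)$.

\section{Background}\label{Sec:Background}

\subsection{Nonmonotone projected-gradient steps}

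Fix $\beta,\gamma\in(0,1)$, an integer $M\ge1$, and
$0<\alpha_{\min}\le\alpha_{\max}$. An SPG step~\cite{BMR} starts from some
$\alpha\in[\alpha_{\min},\alpha_{\max}]$ and multiplies $\alpha$ by $\beta$
until $p=\cP(x_t-\alpha g_t)-x_t$ satisfies
\begin{equation}\label{Eq:Armijo}
f(x_t+p)\le R_t+\gamma g_t^Tp.
\end{equation}
It then sets $x_{t+1}=x_t+p$. The Barzilai--Borwein rule for the first trial
value plays no role below. The reference value $R_t$ is the largest objective
value in the stored history, and we use only that
\begin{equation}\label{Eq:Reference}
f(x_t)\le R_t\le\max_{0\le j\le\min\{t,M-1\}}f(x_{t-j}).
\end{equation}
This is true with or without resets of the history.

\subsection{Limited-memory BFGS}

Given a symmetric positive definite matrix $H=B^{-1}$ and a pair $(s,y)$ with
$\rho=1/s^Ty>0$, the BFGS update and its inverse are
\cite[Section~6.1]{NW}
\begin{equation}\label{Eq:BFGS}
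H_+=(I-\rho sy^T)H(I-\rho ys^T)+\rho ss^T,\qquad
H_+^{-1}=B-\frac{Bss^TB}{s^TBs}+\rho yy^T.
\end{equation}
Being positive semidefinite and invertible, $H_+$ is positive definite. An
L-BFGS matrix results from at most $N$ such updates of an initial matrix
$H^0$, where $N$ is fixed. In \cite{vdB}, $H^0$ is a positive multiple of the
identity. We allow any symmetric positive definite $H^0$, possibly varying
with $t$, for which $\norm{H^0}$ and $\norm{(H^0)^{-1}}$ are at most a fixed
$\Lambda_0$.

A step $p=\alpha d_t$, $\alpha>0$, along a search direction $d_t$ must satisfy
the Wolfe conditions
\begin{equation}\label{Eq:Wolfe}
f(x_t+p)\le f(x_t)+\gamma_1g_t^Tp,\qquad
\nabla f(x_t+p)^Tp\ge\gamma_2g_t^Tp,
\end{equation}
with fixed $0<\gamma_1<\gamma_2<1$.

\section{The hybrid algorithm}\label{Sec:Hybrid}

\subsection{Combining the two steps}

The method \cite[Algorithm~2]{vdB} starts from $x_0\in\cC$ and an empty list
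of pairs. With $\Phi$ the basis for $\cF(x_t)$, iteration $t$ is as follows.
\begin{enumerate}
\item If $x_t$ is optimal, stop. The sequence is then regarded as constant.
\item If $t\ge1$ and
\begin{equation}\label{Eq:Test}
\cF(x_t)=\cF(x_{t-1})\quad\text{and}\quad -g_t\in\cS(x_t),
\end{equation}
append the pair $s=\Phi^T(x_t-x_{t-1})$, $y=\Phi^T(g_t-g_{t-1})$ to the list
and retain the last $N$ pairs. Otherwise empty the list.
\item If the list is nonempty, let $H_t$ be its L-BFGS matrix. Search along
$d_t=-\Phi H_t\Phi^Tg_t$ for a step $p$ that satisfies \eqref{Eq:Wolfe} and
stays in $\cF(x_t)$. On success set $x_{t+1}=x_t+p$ and reset the history of
objective values. The search may be abandoned for any reason.
\item If no quasi-Newton step was taken, take an SPG step.
\end{enumerate}

\subsection{Convergence}

The hypothesis is that of \cite[Assumption~3.1]{vdB}.

\begin{assumption}\label{Ass:Main}
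The function $f$ is twice continuously differentiable, and there are constants
$0<\mu_1\le\mu_2$ with $\mu_1I\preceq\nabla^2f(x)\preceq\mu_2I$ on $\R^n$.
\end{assumption}

\noindent By Taylor's theorem, $\nabla f$ is then $\mu_2$-Lipschitz and
\begin{equation}\label{Eq:Taylor}
\tfrac{\mu_1}{2}\norm{h}^2\le f(x+h)-f(x)-\nabla f(x)^Th
\le\tfrac{\mu_2}{2}\norm{h}^2 .
\end{equation}
In particular, \eqref{Eq:Problem} has a unique minimizer $x^*$.

\begin{theorem}\label{Thm:Main}
Under Assumption~\ref{Ass:Main}, the iterates of the hybrid algorithm converge
to $x^*$ from every $x_0\in\cC$. More precisely, there is a $q\in(0,1)$,
depending only on $\mu_1$, $\mu_2$, and the parameters of
Section~\ref{Sec:Background}, such that
\[
\tfrac{\mu_1}{2}\norm{x_t-x^*}^2\le f(x_t)-f(x^*)
\le q^{t/M}\bigl(f(x_0)-f(x^*)\bigr)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Let $x\in\cC$, $\nu\in\cN(x)$, and $h=x^*-x$. Since $\nu^Th\le0$,
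\eqref{Eq:Taylor} gives
$f(x^*)-f(x)\ge(\nabla f(x)+\nu)^Th+\frac{\mu_1}{2}\norm{h}^2$. Minimizing the
right-hand side over $h\in\R^n$ yields
\begin{equation}\label{Eq:Gap}
2\mu_1\bigl(f(x)-f(x^*)\bigr)\le\norm{\nabla f(x)+\nu}^2 .
\end{equation}
Put $\epsilon_t=f(x_t)-f(x^*)$. For a step $p$ from $x_t\ne x^*$, let
$\delta=-g_t^Tp$ be its predicted decrease. We show that there is a constant
$K>0$ such that every accepted step satisfies
\begin{equation}\label{Eq:Key}
\epsilon_{t+1}\le K\delta.
\end{equation}

\emph{Quasi-Newton steps.} By \eqref{Eq:Test} and \eqref{Eq:Cone}, we have
$g_t+\nu=\Phi r$ for some $\nu\in\cN(x_t)$ and some $r$, and multiplication by
$\Phi^T$ shows that $r=\Phi^Tg_t$. Thus \eqref{Eq:Gap} at $x_t$ reads
$2\mu_1\epsilon_t\le\norm{r}^2$. Lemma~\ref{Lem:BFGS} below provides a
constant $\Lambda$ that bounds $\norm{H_t}$ and $\norm{H_t^{-1}}$. From
$p=-\alpha\Phi H_tr$ and $\delta=\alpha r^TH_tr>0$ we obtain
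$\norm{p}^2\le\alpha\Lambda\delta$ and $\norm{r}^2\le\Lambda\delta/\alpha$.
The second Wolfe condition gives
\[
(1-\gamma_2)\delta\le(g_{t+1}-g_t)^Tp\le\mu_2\norm{p}^2
\le\mu_2\alpha\Lambda\delta,
\]
so $1/\alpha\le\mu_2\Lambda/(1-\gamma_2)$. The first gives
$\epsilon_{t+1}\le\epsilon_t$. Hence
\[
2\mu_1\epsilon_{t+1}\le\norm{r}^2\le\frac{\mu_2\Lambda^2}{1-\gamma_2}\,\delta .
\]

\emph{Projected-gradient steps.} For any trial step
$p=\cP(x_t-\alpha g_t)-x_t$, the vector $\nu=-g_t-p/\alpha$ lies in
$\cN(x_t+p)$. As $x_t\in\cC$ we have $\nu^Tp\ge0$, that is,
$\norm{p}^2\le\alpha\delta$. By \eqref{Eq:Taylor},
\[
f(x_t+p)\le f(x_t)-(1-\alpha\mu_2/2)\,\delta,
\]
so \eqref{Eq:Armijo} holds whenever $\alpha\le2(1-\gamma)/\mu_2$. Backtracking
therefore stops at some
$\alpha\ge\underline{\alpha}:=\min\{\alpha_{\min},\,2\beta(1-\gamma)/\mu_2\}$.
Now \eqref{Eq:Gap} at $x_{t+1}$ gives
\[
2\mu_1\epsilon_{t+1}\le\norm{g_{t+1}-g_t-p/\alpha}^2
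\le(\mu_2+1/\underline{\alpha})^2\norm{p}^2
\le(\mu_2+1/\underline{\alpha})^2\alpha_{\max}\,\delta .
\]
This proves \eqref{Eq:Key}. It also shows that a step not ending at $x^*$ is
nonzero, so that the next stored pair, if any, has $s\ne0$.

\emph{The recurrence.} Let $\eta=\min\{\gamma,\gamma_1\}$. By \eqref{Eq:Key},
\eqref{Eq:Armijo}, \eqref{Eq:Reference}, and \eqref{Eq:Wolfe}, a step of
either type satisfies
\[
(1+\eta/K)\,\epsilon_{t+1}\le\epsilon_{t+1}+\eta\delta
\le\max_{0\le j\le\min\{t,M-1\}}\epsilon_{t-j}.
\]
With $q=(1+\eta/K)^{-1}$, induction gives $\epsilon_t\le q^{t/M}\epsilon_0$,
because $q\cdot q^{(t-M+1)/M}=q^{(t+1)/M}$. Finally,
$\frac{\mu_1}{2}\norm{x_t-x^*}^2\le\epsilon_t$ follows from \eqref{Eq:Taylor}
and $\nabla f(x^*)^T(x_t-x^*)\ge0$.
\end{proof}

\begin{lemma}\label{Lem:BFGS}
The norms $\norm{H_t}$ and $\norm{H_t^{-1}}$ are at most a constant $\Lambda$
that depends only on $\mu_1$, $\mu_2$, $N$, and $\Lambda_0$.
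\end{lemma}

\begin{proof}
A stored pair comes from two iterates on the same face, so
$x_j-x_{j-1}=\Phi s$. Assumption~\ref{Ass:Main} then gives
$s^Ty=(x_j-x_{j-1})^T(g_j-g_{j-1})\ge\mu_1\norm{s}^2$ and
$\norm{y}\le\mu_2\norm{s}$. Inserting these bounds in \eqref{Eq:BFGS}, and
using $0\prec H_+^{-1}\preceq H^{-1}+\rho yy^T$, we find
\[
\norm{H_+}\le(1+\mu_2/\mu_1)^2\norm{H}+1/\mu_1,\qquad
\norm{H_+^{-1}}\le\norm{H^{-1}}+\mu_2^2/\mu_1 .
\]
Apply these inequalities at most $N$ times, starting from $\Lambda_0$.
\end{proof}

The history enters the proof only through \eqref{Eq:Reference}, so the reset
in step~3 can be omitted. Polyhedrality is never used, so the theorem holds
for every nonempty closed convex set $\cC$.

\section{Application to Lasso}\label{Sec:Lasso}

The application in \cite{vdB} has
$f(x)=\frac12\norm{Ax-b}^2+\frac{\mu}{2}\norm{x}^2+c^Tx$ with $\mu\ge0$, and
\[
\cC=\{x\mid\norm{x}_{w,1}\le\tau\},\qquad
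\norm{x}_{w,1}=\textstyle\sum_iw_i|x_i|,
\]
with positive $\tau$ and $w_i$. Assumption~\ref{Ass:Main} holds exactly when
$\mu>0$ or $A$ has full column rank. Like the original theorem,
Theorem~\ref{Thm:Main} says nothing about the remaining case. When it applies,
one factor $q$ serves for all radii and weights.

The cost of an exact line search along the projection arc is governed by the
following result, which we prove in Appendix~\ref{App:Arc}.

\begin{theorem}[van den Berg \cite{vdB}]\label{Thm:Arc}
For a weighted one-norm ball in $\R^n$, the map
$z(\alpha)=\cP(x+\alpha d)$, $\alpha\in\R$, consists of at most $4n-1$ affine
pieces. In every dimension, some choice of $x$, $d$, and $w$ requires exactly
this many.
\end{theorem}

\section{Conclusions}\label{Sec:Conclusions}

The self-projection test was introduced to keep quasi-Newton steps from
converging on the wrong face. We have shown that it does more: each step it
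admits removes a fixed fraction of the global optimality gap. Convergence,
with a linear rate, then follows from the single inequality \eqref{Eq:Gap},
applied at the start of a quasi-Newton step and at the end of a
projected-gradient step. The factor $q$ is a worst-case bound and does not
explain the practical advantage over SPG reported in \cite{vdB}.

\appendix

\section{Proof of Theorem~\ref{Thm:Arc}}\label{App:Arc}

We keep the plan of \cite{vdB}, which is to count the crossings of a convex
threshold function. Here convexity is read off from the epigraph instead of
from changes of slope, and the extremal example is deterministic.

Assume $d\ne0$ and put $v_i(\alpha)=(x_i+\alpha d_i)/w_i$. The projection is
given by soft thresholding~\cite{BF}:
$z_i=w_i\,\mathrm{sign}(v_i)\,[\,|v_i|-\lambda\,]_+$, where
$[\cdot]_+=\max\{0,\cdot\}$ and $\lambda=\lambda(\alpha)$ is the least number
such that
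\begin{equation}\label{Eq:Threshold}
\lambda\ge0,\qquad\textstyle\sum_iw_i^2\,[\,|v_i(\alpha)|-\lambda\,]_+\le\tau .
\end{equation}
The pairs $(\alpha,\lambda)$ satisfying \eqref{Eq:Threshold} form a convex
set, which is the epigraph of $\lambda(\cdot)$. This function is therefore
convex, and each of the $2n$ sets
\[
\cI_i^{\pm}=\{\alpha\mid\pm z_i(\alpha)>0\}
=\{\alpha\mid\pm v_i(\alpha)>\lambda(\alpha)\}
\]
is an open interval, possibly empty. Let $\cJ$ be the bounded open interval,
possibly empty, on which $\norm{x+\alpha d}_{w,1}<\tau$.

\subsection{Upper bound}

Since $z(\alpha)\ne0$ for large $|\alpha|$, at least two ends of the intervals
$\cI_i^\pm$ are infinite. That leaves at most $4n-2$ finite ends, counted with
multiplicity. On $\cJ$ the map $z$ is affine. On an interval that avoids both
$\cJ$ and these ends, the signs $\sigma_i$ of the $z_i$ are constant, and the
equation $\sum_{\sigma_i\ne0}w_i^2(\sigma_iv_i-\lambda)=\tau$ shows that
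$\lambda$ and $z$ are affine. The only other possible break points are thus
the two ends of $\cJ$.

If $\cJ$ is nonempty, then $\norm{x+\alpha d}_{w,1}$ equals $\tau$ at both of
its ends and is smaller in between, so some $v_i$ changes sign inside $\cJ$.
That point is an end of both $\cI_i^+$ and $\cI_i^-$ but is not a break point,
which offsets the two ends of $\cJ$. Hence there are at most $4n-2$ break
points.

\subsection{Construction}

For $n=1$ any $d\ne0$ gives three pieces. For $n\ge2$, scale so that $\tau=1$
and take
\[
w_1=1,\quad v_1=\alpha,\qquad
w_i=\frac{1}{2n},\quad v_i=i(\alpha-2)\quad(2\le i\le n).
\]
On $[0,5]$ we have $\sum_{i\ge2}w_i^2|v_i|\le3/4$. Hence $0\in\cJ$. Also
$z_1>0$ on $(0,5]$, because either $\lambda=0$ or $\norm{z}_{w,1}=1$. For
$i\ge2$ it follows that $0\in\cI_i^-$, and that $5\in\cI_i^+$ since
$\lambda(5)<5<v_i(5)$. For large $|\alpha|$, \eqref{Eq:Threshold} gives
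$\lambda\ge|v_n|-4n^2>|v_i|$ for all $i<n$, so $\cI_i^\pm$ is bounded for
$i<n$. We therefore have the following $4n-4$ finite ends:
\begin{itemize}
\item the left end of $\cI_1^-$, which is negative, and the right end of
$\cI_1^+$, which exceeds $5$;
\item both ends of $\cI_i^-$ and of $\cI_i^+$, for $2\le i<n$;
\item the right end of $\cI_n^-\subseteq(-\infty,2)$ and the left end of
$\cI_n^+\subseteq(2,\infty)$.
\end{itemize}
At each of them $\lambda=|v_i|$ for the corresponding $i$, and this value is
positive; for $i\ge2$ this is because $\lambda(2)=1$. Each is a break point,
since locally $z_i$ vanishes on exactly one side. They are distinct: for
$2\le i<j$, we have $|v_i|=|v_j|$ only at $\alpha=2$, and for $i\ge2$ we have
$|v_1|=|v_i|$ only at $\alpha=2i/(i\pm1)\in(0,5)$. The ends of $\cJ$, where
$\lambda=0$, are two further break points, since $z$ agrees with the line on
only one side of each. This gives $4n-2$ break points and $4n-1$ pieces.\qed

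\begin{thebibliography}{99}\small

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent
methods for semi-algebraic and tame problems: proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem{vdB} E.~van den Berg. A hybrid quasi-Newton projected-gradient method
with application to Lasso and basis-pursuit denoise. arXiv:1611.05483, 2016.
Journal version in \emph{Mathematical Programming Computation},
doi:10.1007/s12532-019-00163-5.

\bibitem{BF} E.~van den Berg and M.~P. Friedlander. Sparse optimization with
least-squares constraints. \emph{SIAM Journal on Optimization},
21:1201--1229, 2011.

\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'{\i}nez, and M.~Raydan. Nonmonotone
spectral projected gradient methods on convex sets. \emph{SIAM Journal on
Optimization}, 10:1196--1211, 2000.

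\bibitem{Dai} Y.-H. Dai. On the nonmonotone line search. \emph{Journal of
Optimization Theory and Applications}, 112:315--330, 2002.

\bibitem{Dos} Z.~Dost\'al. Box constrained quadratic programming with
proportioning and projections. \emph{SIAM Journal on Optimization},
7:871--887, 1997.

\bibitem{GGR} R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik. Stochastic block
BFGS: squeezing more curvature out of data. arXiv:1603.09649, 2016.

\bibitem{HPZ} W.~W. Hager, D.~T. Phan, and H.~Zhang. Gradient-based methods
for sparse recovery. \emph{SIAM Journal on Imaging Sciences}, 4:146--165, 2011.

\bibitem{HZ} W.~W. Hager and H.~Zhang. An active set algorithm for nonlinear
optimization with polyhedral constraints. \emph{Science China Mathematics},
59:1525--1542, 2016.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz
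condition. In \emph{ECML PKDD}, 2016.

\bibitem{LN} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for
large scale optimization. \emph{Mathematical Programming}, 45:503--528, 1989.

\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}.
Springer, second edition, 2006.

\bibitem{QP} Y.~Qian and S.~Pan. Convergence of a class of nonmonotone descent
methods for KL optimization problems. arXiv:2201.00639, 2022.

\end{thebibliography}

\end{document}
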